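\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Gb}{\operatorname{Gb}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\Sample}{\mathsf{Sample}}

\title{One-bit Distributed Seeking of Continuous-type Bayesian Nash Equilibria at the Optimal Rate in Strongly Convex Subnetwork Zero-sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast two subnetworks can compute the Bayesian Nash equilibrium (BNE) of a continuous-type zero-sum game over links of bounded capacity. Local costs are Lipschitz, each subnetwork's cost is strongly convex in its own action, the type density is Lipschitz with positive marginals, and the time-varying digraphs are uniformly jointly strongly connected. For scalar types, Zhang, Chen and Hong proved convergence at rate $O(\ln T/\sqrt T)$ to an approximate BNE on a fixed grid, using real-valued messages. We give a randomized algorithm for labelled agents that sends one bit per link per round and converges almost surely to the exact BNE. After $T$ rounds, its expected squared distance to the BNE and its expected equilibrium gap are $O(1/T)$, discretization error included. For types in $[0,1]^d$ the rate is $O(T^{-1/d})$. A matching worst-case lower bound shows that no algorithm with bounded messages has a better order in $T$. The action dimensions and network sizes are fixed, and our constant is at least exponential in the action dimensions.

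\medskip
\noindent\textbf{Keywords}: Bayesian game, subnetwork zero-sum game, distributed algorithm, communication complexity, fictitious play
\end{abstract}

\section{Introduction}

In a subnetwork zero-sum game, two teams have opposite objectives, and each objective is scattered among the members of a team. Distributed equilibrium seeking in such games was studied in continuous time in \cite{GC}, over switching graphs in \cite{Lou}, and through no-regret learning in \cite{HLH}. Limited bandwidth has also received attention. For example, \cite{Ren} obtained linear convergence with quantized messages in smooth, strongly monotone network games. In these works a strategy is a finite-dimensional vector.

In a Bayesian game \cite{Har} with a continuum of types, a strategy is a function. Equilibria of such games have been approximated by polynomial rules \cite{GXZ} and by discretization \cite{BFO,HZ}. When the gradients of the costs are Lipschitz in actions and types and a contraction condition holds, \cite{SX} obtained unique and Lipschitz continuous equilibria.

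The closest work is that of Zhang, Chen and Hong \cite{ZCH}, who combined the two settings; see \cite{ZQC} for an aggregative counterpart. They replace each interval of types by $N$ points and run a subgradient method with sparsified messages. Their Theorem 1 places the limit within squared distance $O(1/N)$ of the Bayesian Nash equilibrium (BNE). Their Theorem 2 gives the rate $O(\ln T/\sqrt T)$ on the fixed grid. If a message holds a bounded number of reals, one subgradient step takes order $N$ rounds. Even with constants independent of $N$, the two bounds then add up to $1/N+\sqrt{N/T}\ln T$, which is no better than $T^{-1/3}$. An error of order $1/k$ after $k$ steps would improve this only to $T^{-1/2}$.

We determine the optimal order in $T$ for this problem. Our contributions are the following.

(1) Under assumptions on the game and the graphs that are weaker than those of \cite{ZCH}, we give a randomized algorithm that converges almost surely to the exact BNE. Its expected squared error is $O(1/T)$ for scalar types and $O(T^{-1/d})$ for $d$-dimensional types. It sends one bit per link per round, and none between the subnetworks. Remark \ref{rem:cost} describes the price of these gains.

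(2) In the discretization step, we play the continuous game at randomly drawn types and use a grid only to record the result. In the communication step, we show that each simulated action costs a bounded number of bits on average, at every precision. The key is an entropy comparison between consecutive precisions, which keeps all logarithms out of the rate.

(3) We prove a worst-case lower bound $\Omega(T^{-1/d})$ for all algorithms with bounded messages, as soon as a subnetwork has two agents. For $d=1$, the hard games satisfy all the conditions of \cite{ZCH}.

Several ingredients are borrowed. Playing Gibbs samples against past samples is the randomized fictitious play of \cite{GK}, extended to convex sets in \cite{EMMR}. See also \cite{PL} for logit play with continuous actions and \cite{HAK} for fast rates with curved losses. Our sampler rounds a level set and then rejects, as in \cite[Appendix A]{Chewi}. It uses vertex exchanges as in \cite{AK,Len}, and warm starts across temperatures as in \cite{LV}. We test sums by linear hashing (cf.\ \cite{Vio}), correct hashing errors by the backtracking of \cite{FRPU,HR}, and remove common randomness by the argument of \cite{New}. The lower bound counts transcripts, as in \cite{TL}.

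Section \ref{sec:pre} collects preliminaries, and Section \ref{sec:prob} states the problem. Section \ref{sec:out} contains an outline of the algorithm and the main theorem. Section \ref{sec:tech} develops the two steps, Section \ref{sec:alg} assembles them and states the lower bound, and Section \ref{sec:conv} proves the theorems. Section \ref{sec:con} concludes. Auxiliary results are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

This section fixes notation and recalls facts on convexity and on graphs.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\vol$ for Lebesgue measure. A convex body is a compact convex set with nonempty interior. All simplices are nondegenerate. For a probability density $\rho$, let $\rho(g)=\int g\rho$ and $H(\rho)=-\int\rho\ln\rho$. The excess of a function $u(x,\theta)$ is
\[
\exc u(x,\theta)=u(x,\theta)-\min_y u(y,\theta).
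\]
The letter $C$ denotes a positive constant that depends only on the public data of Section \ref{sec:prob} and may change between occurrences.

\subsection{Convex analysis}
Let $\X\subset\mathbb R^m$ be a convex body. All convex functions on $\X$ below are continuous. A function $u$ is $\mu$-strongly convex if $u-\frac\mu2\|\cdot\|^2$ is convex. Let $\Gb(V)$ be the probability density on $\X$ proportional to $e^{-V}$. We use two classical facts.
\begin{itemize}
\item Gibbs' inequality: $H(\rho)\le\rho(V)+\ln\int_\X e^{-V}$, with equality for $\rho=\Gb(V)$.
\item The Brascamp--Lieb variance bound \cite{BL}: if $V$ is $\mu$-strongly convex and $g$ is $\lambda$-Lipschitz, then the variance of $g$ under $\Gb(V)$ is at most $\lambda^2/\mu$.
\end{itemize}
Put $\psi_N(u)=-N^{-1}\ln\int_\X e^{-Nu}$. The next lemma is proved in Appendix \ref{app:basic}.

\begin{lemma}\label{lem:gibbs}
{\rm(a)} Let $u,\ell$ be $\mu$-strongly convex, let $\ell-u$ be $\lambda$-Lipschitz, and let $\nu=\Gb(Nu)$. For $\gamma\in[0,1]$,
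\[
\psi_N((1-\gamma)u+\gamma\ell)\ge(1-\gamma)\psi_N(u)+\gamma\Big(\nu(\ell)-\frac{H(\nu)}N\Big)-\frac{\gamma^2\lambda^2}{2\mu}.
\]
{\rm(b)} Let $\phi$ be convex with minimum $0$. For every density $\rho$ on $\X$ and $0<a\le2$,
\[
H(\rho)\le\ln\int_\X e^{-2\phi}+a\rho(\phi)+m\ln(2/a).
\]
\end{lemma}

\subsection{Graph theory}\label{sec:graph}
A sequence of digraphs on $n$ nodes is $R$-jointly strongly connected if the union of any $R$ consecutive graphs is strongly connected. In such a sequence, a designated node can broadcast a bit in $(n-1)R$ rounds with one-bit messages. The other nodes start with $0$, and every node keeps sending the largest bit it has seen. If the bit is $1$, each window of $R$ rounds informs a new node until all are informed.

\section{Distributed subnetwork zero-sum games}\label{sec:prob}

We now state the model and explain the main obstacle.

\subsection{Problem formulation}
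For $l\in\{1,2\}$, subnetwork $\Xi_l$ has $n_l$ agents, an action set $\X_l\subset\mathbb R^{m_l}$, and a type $\theta_l\in[0,1]^d$. The types have joint density $p$ with marginals $p_l$. Agent $i$ of $\Xi_l$ has a private cost $f_{l,i}(x_1,x_2,\theta_1,\theta_2)$, and
\[
f_l=\frac1{n_l}\sum_{i=1}^{n_l}f_{l,i},\qquad f_1+f_2=0.
\]
A strategy is a measurable map $\sigma_l:[0,1]^d\to\X_l$. The strategies form a subset $\Sigma_l$ of the Hilbert space $\mathcal H_l$ with $\|\sigma\|_{\mathcal H_l}^2=\int\|\sigma(\theta)\|^2p_l(\theta)\,d\theta$. The expected cost of $\Xi_l$ is
\[
J_l(\sigma_1,\sigma_2)=\iint f_l(\sigma_1(\theta_1),\sigma_2(\theta_2),\theta_1,\theta_2)\,p(\theta_1,\theta_2)\,d\theta_1d\theta_2 .
\]

\begin{definition}
A strategy pair is a BNE if, for each $l$ and almost every $\theta_l$, the action $\sigma_l(\theta_l)$ minimizes the conditional expected cost of $\Xi_l$ given $\theta_l$. It is an $\epsilon$-BNE if neither subnetwork can lower its expected cost by more than $\epsilon$ by changing its own strategy.
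\end{definition}

\begin{assumption}\label{ass}
For $l\in\{1,2\}$:
\begin{enumerate}
\item[(i)] $\X_l$ is a convex body;
\item[(ii)] $f_l$ is $\mu$-strongly convex in $x_l$, with $\mu>0$;
\item[(iii)] every $f_{l,i}$ is $L$-Lipschitz in $(x_1,x_2,\theta_1,\theta_2)$;
\item[(iv)] $p$ is Lipschitz and $p_l$ is positive;
\item[(v)] the communication graphs inside $\Xi_l$ are $R$-jointly strongly connected.
\end{enumerate}
\end{assumption}

The nonempty interior in (i) is no restriction: pass to the affine hull, and give a player with a single action a dummy coordinate with quadratic cost. After rescaling the type intervals, Assumption 1 of \cite{ZCH} is therefore a special case with $d=1$. We do not need its requirements that $f_l$ be differentiable, that each $f_{l,i}$ be convex, or that the two subnetworks be linked.

The \emph{public data} are $d,\X_1,\X_2,p,\mu,L,n_1,n_2,R$. Each agent knows these, its own label and the round number, and can evaluate its own cost anywhere. Local computation is exact and is not charged. The following standard fact is proved in Appendix \ref{app:basic}.

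\begin{lemma}\label{lem:exist}
Under Assumption \ref{ass} there is a BNE $(\sigma_1^*,\sigma_2^*)$, unique up to null sets. It is the saddle point of $J_1$.
\end{lemma}

\begin{problem}
With a bounded number of bits per link per round, make every agent's strategy converge to the equilibrium strategy of its subnetwork at the best possible rate.
\end{problem}

\subsection{Challenges in seeking BNE}
Take $d=1$. A step strategy with squared error $1/N$ needs order $N$ entries in general. A subgradient method for nonsmooth costs updates each entry order $N$ times. To finish in $O(N)$ rounds, we can afford only $O(1)$ bits per entry over the whole computation. This is too little even to transmit each entry once in binary at the required precision. Moreover, the level sets of a nonsmooth cost can be very thin, so a nearby starting point is not enough. The agents have to reuse the shape of these sets as well as their position.

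\section{Outline of BNE seeking algorithm}\label{sec:out}

Since $f_2=-f_1$, the agents of one subnetwork jointly know the whole game. Each subnetwork therefore simulates both players on its own and keeps its own player's strategy. We describe the algorithm for agents that share a random source within their subnetwork. Proposition \ref{prop:private} removes this requirement.

\begin{algorithm}[h]
\caption{BNE seeking in subnetwork $\Xi_l$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization}: All agents hold a fixed public strategy.
\FOR{epoch $j=0,1,2,\dots$}
\STATE \textbf{Discretization}: For $N=1,2,4,\dots,2^j$, simulate $N$ plays at random types, and record the result on a grid of mesh $1/N$.
\STATE \textbf{Communication}: Generate the simulated actions by hashed tests, within $O(2^{dj})$ rounds.
\STATE \textbf{Update}: If the simulation has finished, adopt the last recorded strategy of player $l$.
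\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Algorithm \ref{alg} sends one bit per link per round inside each subnetwork and nothing between them. After $T\ge1$ rounds, all agents of $\Xi_l$ hold the same step strategy $\sigma_l^T\in\Sigma_l$. With $C$ depending only on the public data:
\begin{enumerate}
\item[\rm(a)] $\E\|\sigma_l^T-\sigma_l^*\|_{\mathcal H_l}^2\le CT^{-1/d}$;
\item[\rm(b)] $(\sigma_1^T,\sigma_2^T)$ is an $\epsilon_T$-BNE, where $\E\epsilon_T\le CT^{-1/d}$;
\item[\rm(c)] almost surely, $\sigma_l^T\to\sigma_l^*$ in $\mathcal H_l$ and at almost every type.
\end{enumerate}
The same holds for a version that uses only private coins, together with non-explicit lists of seeds determined by the public data.
\end{theorem}

In the setting of \cite{ZCH}, the bounds in (a) and (b) are $C/T$. The proof is in Section \ref{sec:conv}.

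\begin{remark}\label{rem:cost}
Unlike the method of \cite{ZCH}, Algorithm \ref{alg} is randomized, and it uses the agents' labels and the constant $\mu$. It relies on nets and rejection sampling in $\X_l$, so our $C$ grows at least exponentially with $m_l$. We claim optimality only in $T$.
\end{remark}

\section{Technical details of Algorithm \ref{alg}}\label{sec:tech}

Fix the subnetwork that runs the algorithm, and let $n$ be its size. The index $l$ now ranges over the two simulated players. A quantity is \emph{public} if all $n$ agents know it. A number is \emph{shared} if it equals $\frac1n\sum_ia_i$, where agent $i$ knows $a_i$. A function is shared if its values at public points are shared.

\subsection{Discretization step}\label{sec:disc}
Subtract from every $f_{l,i}$ its value at one fixed point. This preserves the zero-sum condition and the equilibria, and gives $|f_{l,i}|\le C$. Write $z_l=(x_l,\theta_l)$ and absorb the density into the cost:
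\[
F_l(z_l,z_{3-l})=pf_l+\frac\mu2(p_l-p)\|x_l\|^2-\frac\mu2(p_{3-l}-p)\|x_{3-l}\|^2 .
\]
Then $F_1(z_1,z_2)=-F_2(z_2,z_1)$. Both functions are shared, bounded by $C$ and $C$-Lipschitz. The part of $F_l$ that depends on $x_l$ is $p(f_l-\frac\mu2\|x_l\|^2)+\frac\mu2p_l\|x_l\|^2$. Hence $F_l$ is $\mu_0$-strongly convex in $x_l$, where $\mu_0=\mu\min_{l,\theta}p_l(\theta)>0$, even at points where $p$ vanishes.

A mixed strategy is a Markov kernel $\rho_l(dx|\theta)$. Put
\[
\langle\rho_l,u\rangle=\iint u(x,\theta)\,\rho_l(dx|\theta)\,d\theta,\qquad
F_l[\rho_{3-l}](z)=\langle\rho_{3-l},F_l(z,\cdot)\rangle .
\]
For a kernel with densities, let $H(\rho_l)=\int H(\rho_l(\cdot|\theta))\,d\theta$. Since $\int(p_l-p)\,d\theta_{3-l}=0$, the number $\langle\rho_l,F_l[\rho_{3-l}]\rangle$ is the expected cost $J_l(\rho_1,\rho_2)$ in the original game.

Let $J_l^*=J_l(\sigma_1^*,\sigma_2^*)$. The \emph{exploitability} of $\rho_l$ is its worst-case expected cost minus $J_l^*$, that is,
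\begin{equation}\label{eq:e}
e_l(\rho_l)=J_{3-l}^*-\int\min_xF_{3-l}[\rho_l](x,\theta)\,d\theta .
\end{equation}
We have $0\le e_l\le C$ and $e_l(\sigma_l^*)=0$. The zero-sum condition gives
\begin{equation}\label{eq:gap}
\sum_{l=1}^2\langle\rho_l,\exc F_l[\rho_{3-l}]\rangle=e_1(\rho_1)+e_2(\rho_2).
\end{equation}
The two terms on the left are the players' gains from best responses. They are nonnegative, so each is at most the right-hand side. In particular, a pure pair is an $(e_1+e_2)$-BNE. Playing $\sigma_l$ against $\sigma_{3-l}^*$ and using strong convexity gives
\begin{equation}\label{eq:dist}
\tfrac\mu2\|\sigma_l-\sigma_l^*\|_{\mathcal H_l}^2\le e_l(\sigma_l).
\end{equation}

The next procedure calls a routine $\Sample(V,S)$ from Subsection \ref{sec:comm}. Whatever simplex $S$ it receives, the routine returns a point with law exactly $\Gb(V)$, together with a new simplex. Let
\[
\gamma_k=\frac2{k+1},\qquad w_{s,k}=\frac{2s}{k(k+1)}\quad(1\le s\le k).
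\]

\noindent\textbf{Stage $N$.} The input is a public simplex $S_l(\theta)\subseteq\X_l$ for each $l$ and $\theta$. All random draws are fresh and public. Start from $u_l^0(x,\theta)=\frac{\mu_0}2\|x\|^2$.
\begin{enumerate}
\item \emph{Play.} For $k=1,\dots,N$, define $\nu_l^k(\cdot|\theta)=\Gb(Nu_l^{k-1}(\cdot,\theta))$. For each $l$, draw $\theta_l^k$ uniformly from $[0,1]^d$ and obtain $x_l^k$ from $\Sample(Nu_l^{k-1}(\cdot,\theta_l^k),S_l(\theta_l^k))$. With $z_l^k=(x_l^k,\theta_l^k)$, set
\[
u_l^k=(1-\gamma_k)u_l^{k-1}+\gamma_kF_l(\cdot,z_{3-l}^k)=\sum_{s\le k}w_{s,k}F_l(\cdot,z_{3-l}^s).
\]
\item \emph{Record.} Split $[0,1]^d$ into $N^d$ cubes of side $1/N$. For each $l$ and each cube $Q$, draw $\vartheta$ uniformly from $Q$, and draw $\kappa\in\{1,\dots,N\}$ with probabilities $w_{\kappa,N}$. Call $\Sample(Nu_l^{\kappa-1}(\cdot,\vartheta),S_l(\vartheta))$. On $Q$, let $\widetilde\sigma_l$ be the returned point and let $S_l^+$ be the returned simplex.
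\end{enumerate}
Stage $1$ receives fixed simplices, and stage $2N$ receives the maps $S_l^+$ of stage $N$. The functions $u_l^k$ are shared, because the points $z_l^s$ are public. They are never transmitted.

\begin{proposition}\label{prop:acc}
The strategies recorded in stage $N$ satisfy $\E e_l(\widetilde\sigma_l)\le C/N$.
\end{proposition}

\subsection{Communication step}\label{sec:comm}
All communication is reduced to one operation. In a \emph{zero test}, each agent holds an integer $s_i$, and all agents learn whether $\sum_is_i=0$.

A \emph{comparison} of a shared number $a$ at a public tolerance $\delta>0$ works as follows. The agents draw a fresh public uniform $\omega\in[0,1)$ and set
\begin{equation}\label{eq:dither}
s_i=\lfloor3a_i/\delta+\omega\rfloor .
\end{equation}
They answer yes if $|\sum_is_i|\le4n$, which takes $8n+1$ zero tests. Since $|\sum_is_i-3na/\delta|<n$, the answer is yes when $|a|\le\delta$, and no when $|a|\ge2\delta$. If $a$ is known to lie in a public interval of length $O(\delta)$, then $O(1)$ comparisons against grid points locate it to within $\delta$. The individual $a_i$ may be much larger than $\delta$.

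The following lemma is proved in Appendix \ref{app:sample}.

\begin{lemma}\label{lem:sample}
There are a routine $\Sample$ and a constant $K=K(m)$ with the following properties. Let $V$ be a shared convex function on a public convex body $\X\subset\mathbb R^m$, and let $S_0\subseteq\X$ be a public simplex. Put $\nu=\Gb(V)$ and $B=\max_{S_0}V-\min_\X V$. Then $\Sample(V,S_0)$ returns a public point with law $\nu$ and a public simplex $S^+\subseteq\X$, and:
\begin{enumerate}
\item[\rm(a)] $\max_{S^+}\varphi\le K\nu(\varphi)$ for every convex $\varphi\ge0$ on $\X$;
\item[\rm(b)] $\ln\vol S^+\ge H(\nu)-K$;
\item[\rm(c)] the expected number of comparisons is at most
\[
K\big[K\ln(2+B)+H(\nu)-\ln\vol S_0\big],
\]
and the bracket is nonnegative.
\end{enumerate}
\end{lemma}

From a fixed simplex, this bound can be of order $\ln N$ per call in stage $N$. The inherited simplices reduce it to a constant on average.

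\begin{proposition}\label{prop:cost}
When stages $1,2,4,\dots$ are run in order, stage $N$ makes at most $CN^d$ zero tests in expectation.
\end{proposition}

Propositions \ref{prop:acc} and \ref{prop:cost} are proved in Section \ref{sec:conv}. It remains to perform zero tests over the network. The next lemma adapts \cite[Theorem 3.1]{HR} to sums of $n$ integers. We include its proof in Appendix \ref{app:sim}.

\begin{lemma}\label{lem:sim}
With common randomness, any $q$ adaptively chosen zero tests can be simulated in a fixed number, at most $Cq$, of one-bit rounds. All agents obtain the same answers, and these are all correct with probability at least $1-e^{-q/8}$.
\end{lemma}

\section{Distributed algorithm}\label{sec:alg}

By Proposition \ref{prop:cost} and Markov's inequality, there is an integer $A\ge32$, depending only on the public data, such that stages $1,2,4,\dots,2^j$ together exceed $A2^{dj}$ zero tests with probability at most $1/16$. This fixes the schedule.

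\medskip
\noindent\textbf{Algorithm \ref{alg} in detail.} In epoch $j=0,1,\dots$, the agents of $\Xi_l$ do the following with fresh randomness.
\begin{enumerate}
\item \textbf{Discretization}: Set $N=2^j$ and $q=AN^d$. Consider the procedure that runs stages $1,2,4,\dots,N$.
\item \textbf{Communication}: Simulate its first $q$ zero tests by Lemma \ref{lem:sim}.
\item \textbf{Update}: If the answers bring the procedure to its end, adopt the strategy $\widetilde\sigma_l$ of stage $N$. Otherwise the epoch \emph{fails}, and the current strategy is kept.
\end{enumerate}

The adopted strategy is feasible even after a wrong answer, because $\Sample$ checks membership in $\X_l$ without communication. Let $\varepsilon_j$ be its exploitability, with $\varepsilon_j=0$ if the epoch fails. The simulation errs with probability at most $e^{-q/8}\le1/(16N)$. Proposition \ref{prop:acc} and the bound $0\le e_l\le C$ therefore give
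\begin{equation}\label{eq:epoch}
\mathbb P(\text{epoch $j$ fails})\le\tfrac14,\qquad\E\varepsilon_j\le C2^{-j}.
\end{equation}

\begin{proposition}\label{prop:private}
Epoch $j$ can be modified to use only private coins and a list of seeds determined by $j$ and the public data, while still taking at most $C2^{dj}$ one-bit rounds and satisfying \eqref{eq:epoch}.
\end{proposition}

The proof is in Appendix \ref{app:private}. Our second theorem shows that the rate of Algorithm \ref{alg} cannot be improved.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
Let $n_1\ge2$, $\X_1=\X_2=[-1,1]$, $p\equiv1$, $\mu=1$ and $L=5$. Fix any sequence of graphs, possibly with links between the subnetworks. Consider any algorithm, possibly with common randomness, in which each link carries one of at most $2^b$ messages per round, where $b\ge1$. For every $T\ge1$ there are costs satisfying Assumption \ref{ass}{\rm(ii)--(iii)} for which the strategy $\sigma$ held by agent $1$ of $\Xi_1$ after $T$ rounds obeys
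\[
\E\|\sigma-\sigma_1^*\|_{\mathcal H_1}^2\ge c_d\big(b(n_1+n_2)T\big)^{-1/d}.
\]
Here $c_d>0$ depends only on $d$. Every $f_{l,i}$ can be taken smooth in the actions and strongly convex in $x_l$.
\end{theorem}

\section{Convergence analysis}\label{sec:conv}

We first analyze the play within one stage, and then prove Propositions \ref{prop:acc} and \ref{prop:cost} and the two theorems. Sampling noise is controlled by the following lemma, proved in Appendix \ref{app:basic}.

\begin{lemma}\label{lem:noise}
Let $M=\sum_s\Delta_s$ be a finite sum of random functions on $\X_l$. Suppose that $\Delta_s$ is $c_s$-Lipschitz with $c_s$ deterministic, and that $(\Delta_s(x))_s$ is a martingale difference sequence for every $x$, in a common filtration. Fix $x^*\in\X_l$. There is a random variable $\xi\ge0$ with $\E\xi\le C\sum_sc_s^2$ such that
\begin{equation}\label{eq:noise}
|M(x)-M(x^*)|\le\tfrac14\big(\phi(x)+\phi(x^*)\big)+\xi
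\end{equation}
simultaneously for all $x\in\X_l$ and all $\mu_0$-strongly convex $\phi\ge0$.
\end{lemma}

For stage $N$ and $1\le k\le N$, define
\begin{gather*}
\bar\nu_l^k=\sum_{s\le k}w_{s,k}\nu_l^s,\qquad
\bar u_l^k=F_l[\bar\nu_{3-l}^k],\qquad
\phi_l^k=\exc\bar u_l^k,\qquad
\Gamma_k=e_1(\bar\nu_1^k)+e_2(\bar\nu_2^k),\\
\bar H_k=\sum_l\sum_{s\le k}w_{s,k}H(\nu_l^s),\qquad
\Lambda_k=\sum_l\int\Big(\ln\int_{\X_l}e^{-2N\phi_l^k(x,\theta)}dx\Big)d\theta .
\end{gather*}
For fixed $N$, the variables $\Gamma_k,\bar H_k,\Lambda_k$ are bounded. By \eqref{eq:e} and \eqref{eq:gap},
\begin{equation}\label{eq:three}
\sum_l\int\min_x\bar u_l^k(x,\theta)\,d\theta=-\Gamma_k,\qquad
\sum_l\langle\bar\nu_l^k,\phi_l^k\rangle=\Gamma_k,\qquad
\sum_l\langle\sigma_l^*,\phi_l^k\rangle\le\Gamma_k.
\end{equation}
Lemma \ref{lem:gibbs}(b), applied to $N\phi_l^k$, shows that for all kernels $\rho_1,\rho_2$ with densities and all $0<a\le2$,
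\begin{equation}\label{eq:ent}
\sum_lH(\rho_l)\le\Lambda_k+aN\sum_l\langle\rho_l,\phi_l^k\rangle+(m_1+m_2)\ln(2/a).
\end{equation}

\begin{lemma}\label{lem:play}
For $1\le k\le N$, we have $\E\Gamma_k\le C/k$. Moreover, $\E\Lambda_N\le\E\bar H_N+C$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:gibbs}(a) at every type and unroll the recursion. Since $\gamma_1=1$ and $\sum_sw_{s,k}\gamma_s\le4/k$,
\[
\int\psi_N(u_l^k(\cdot,\theta))\,d\theta\ge\sum_{s\le k}w_{s,k}\Big(\langle\nu_l^s,F_l(\cdot,z_{3-l}^s)\rangle-\frac{H(\nu_l^s)}N\Big)-\frac Ck .
\]
Given the plays before step $s$, the pairing on the right has mean $J_l(\nu_1^s,\nu_2^s)$. These means cancel in the sum over $l$, so
\begin{equation}\label{eq:low}
\E\sum_l\int\psi_N(u_l^k(\cdot,\theta))\,d\theta\ge-\frac{\E\bar H_k}N-\frac Ck .
\end{equation}

For an upper bound, fix $l$ and $\theta$, omit $\theta$ from the notation, and let $x^*=\sigma_l^*(\theta)$. Lemma \ref{lem:noise} applies to
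\[
M=u_l^k-\bar u_l^k=\sum_{s\le k}w_{s,k}\big(F_l(\cdot,z_{3-l}^s)-F_l[\nu_{3-l}^s]\big).
\]
Here $\E M(x^*)=0$, and $\E\xi\le C/k$ because $\sum_sw_{s,k}^2\le2/k$. With $\phi=\phi_l^k$, inequality \eqref{eq:noise} gives
\begin{align}
u_l^k(x)&\le\min\bar u_l^k+M(x^*)+\tfrac14\phi_l^k(x^*)+\xi+2\phi_l^k(x),\label{eq:upoint}\\
\exc u_l^k(x)&\le\tfrac54\phi_l^k(x)+\tfrac12\phi_l^k(x^*)+2\xi.\label{eq:exc}
\end{align}
The second bound is for later use. Apply the monotone functional $\psi_N$ to \eqref{eq:upoint}, integrate over $\theta$, and use \eqref{eq:three}. This bounds the left side of \eqref{eq:low} above by $-\frac34\E\Gamma_k-\E\Lambda_k/N+C/k$. Hence
\begin{equation}\label{eq:key}
\frac34\E\Gamma_k+\frac{\E\Lambda_k}N\le\frac{\E\bar H_k}N+\frac Ck .
\end{equation}
Taking $k=N$ proves the second claim. Next, use \eqref{eq:ent} with $\rho_l=\nu_l^s$ and $a=1/4$, and average over $s$ with weights $w_{s,k}$. By \eqref{eq:three}, $\bar H_k\le\Lambda_k+N\Gamma_k/4+C$. Substituting into \eqref{eq:key} gives $\frac12\E\Gamma_k\le C/N+C/k$, which proves the first claim.
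\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:acc}]
Condition on the plays. Let $z_Q$ be the action--type pair drawn for player $l$ and cube $Q$ in the recording step. These pairs are independent, and the average of their laws is $\bar\nu_l^N(dx|\theta)\,d\theta$. By Lipschitz continuity in the type, $F_{3-l}[\widetilde\sigma_l]$ is uniformly within $C/N$ of
\[
N^{-d}\sum_QF_{3-l}(\cdot,z_Q)=\bar u_{3-l}^N+M.
\]
At each type $\theta$, the function $M$ is a sum of $N^d$ independent centred terms, each $CN^{-d}$-Lipschitz. With $x^*=\sigma_{3-l}^*(\theta)$, Lemma \ref{lem:noise} gives
\[
\min_x(\bar u_{3-l}^N+M)\ge\min_x\bar u_{3-l}^N+M(x^*)-\tfrac14\phi_{3-l}^N(x^*)-\xi,\qquad\E\xi\le CN^{-d}.
\]
Integrate over $\theta$ and take expectations. By \eqref{eq:e} and \eqref{eq:three}, $\E e_l(\widetilde\sigma_l)\le\frac54\E\Gamma_N+C/N$. Lemma \ref{lem:play} finishes the proof.
\end{proof}

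\begin{proof}[Proof of Proposition \ref{prop:cost}]
For $N=1$ the claim follows from Lemma \ref{lem:sample}(c). Let $N\ge2$. Write $\bar\nu_l',\phi_l',\Gamma',\bar H',\Lambda'$ for the quantities of stage $N/2$ at its last step. Since $\Sample$ is exact, the conditional law of the plays of stage $N$, given all earlier stages, does not depend on those stages. The plays of stage $N$ are therefore independent of everything that precedes the stage.

Take $K$ valid for both players, and put
\[
B_l^k(\theta)=N\max_{x\in S_l(\theta)}\exc u_l^{k-1}(x,\theta),\qquad
b_k=\E\sum_l\Big(H(\nu_l^k)+\int\big[K\ln(2+B_l^k(\theta))-\ln\vol S_l(\theta)\big]d\theta\Big).
\]
By Lemma \ref{lem:sample}(c), $b_k\ge0$, and the plays need at most $K\sum_kb_k$ comparisons in expectation. The recording step needs at most $KN^d\sum_kw_{k,N}b_k\le2KN^{d-1}\sum_kb_k$. It suffices to show $\sum_{k\le N}b_k\le CN$. We use repeatedly that $\sum_{k\le N}\ln(N/k)\le N$.

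\emph{The inherited simplices have small excess.} The function $\exc u_l^k$ is nonnegative, convex in $x$, $C$-Lipschitz in $\theta$, and independent of stage $N/2$. Apply Lemma \ref{lem:sample}(a) to each recording call of that stage, and average over its $\vartheta$ and $\kappa$. This gives
\[
\E\int\max_{x\in S_l(\theta)}\exc u_l^k(x,\theta)\,d\theta\le K\,\E\langle\bar\nu_l',\exc u_l^k\rangle+\frac CN .
\]
By \eqref{eq:gap}, $\langle\bar\nu_l',\phi_l^k\rangle\le\Gamma'+\Gamma_k$. With \eqref{eq:exc}, \eqref{eq:three} and Lemma \ref{lem:play}, the right-hand side is thus at most $C/k$ for $1\le k\le N$. Since $u_l^0$ is bounded, we get $\E\int B_l^k\,d\theta\le CN/k$ for all $1\le k\le N$. By Jensen's inequality,
\begin{equation}\label{eq:first}
\sum_{k\le N}\E\int\ln(2+B_l^k(\theta))\,d\theta\le\sum_{k\le N}\ln(2+CN/k)\le CN .
\end{equation}

\emph{The inherited simplices have enough volume.} Average Lemma \ref{lem:sample}(b) over the same recording calls, and then apply Lemma \ref{lem:play} to stage $N/2$:
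\begin{equation}\label{eq:second}
\E\sum_l\int\ln\vol S_l(\theta)\,d\theta\ge\E\bar H'-2K\ge\E\Lambda'-C .
\end{equation}
Now apply \eqref{eq:ent} for the last step of stage $N/2$ to the current kernels $\rho_l=\nu_l^k$, with $a=2k/N$:
\[
\sum_lH(\nu_l^k)\le\Lambda'+k\sum_l\langle\nu_l^k,\phi_l'\rangle+(m_1+m_2)\ln(N/k).
\]
We have $\sum_kk\nu_l^k=\frac12N(N+1)\bar\nu_l^N$, and \eqref{eq:gap} gives $\sum_l\langle\bar\nu_l^N,\phi_l'\rangle\le\Gamma_N+\Gamma'$. Summing over $k$ and using Lemma \ref{lem:play},
\begin{equation}\label{eq:third}
\sum_{k\le N}\E\sum_lH(\nu_l^k)\le N\,\E\Lambda'+CN .
\end{equation}
When \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:third} are inserted into $\sum_kb_k$, the terms $N\E\Lambda'$ cancel. Hence $\sum_kb_k\le CN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use only the lengths of the epochs, their independence, and \eqref{eq:epoch}. By Proposition \ref{prop:private}, the argument covers both versions of the algorithm.

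If no epoch has ended by round $T$, then $T\le C$ and (a), (b) are trivial. Otherwise let $j_T$ be the last epoch that has ended. Epoch $j$ lasts at most $C2^{dj}$ rounds, so $2^{-j_T}\le CT^{-1/d}$. The strategy of epoch $j$ is still held only if epochs $j+1,\dots,j_T$ all fail, an event independent of epoch $j$. Thus
\[
\E e_l(\sigma_l^T)\le C4^{-j_T-1}+\sum_{j=0}^{j_T}C2^{-j}4^{-(j_T-j)}\le C2^{-j_T}\le CT^{-1/d}.
\]
Now (a) follows from \eqref{eq:dist}. Part (b) follows from \eqref{eq:gap}, with $\epsilon_T=e_1(\sigma_1^T)+e_2(\sigma_2^T)$.

By \eqref{eq:epoch}, almost surely $\sum_j\varepsilon_j<\infty$ and infinitely many epochs succeed. By \eqref{eq:dist}, the squared $\mathcal H_l$-errors of the adopted strategies are then summable. By monotone convergence, so are their squared errors at almost every type. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
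Let $I=b(n_1+n_2)T$ and $N=\lceil(8(I+1))^{1/d}\rceil$. Give each grid cube $Q$ of side $1/N$ an independent uniform sign $\omega_Q$. For $\theta\in Q$, put
\[
\beta(\theta)=\omega_Q\operatorname{dist}(\theta,\partial Q),\qquad g(x,\theta)=\beta(\theta)\sin(\sqrt N x).
\]
The function $\beta$ is $1$-Lipschitz and $|\beta|\le1/(2N)$. So $g$ is $1$-Lipschitz in $\theta$, and $|\partial_xg|,|\partial_x^2g|\le1/2$. Define
\[
f_{1,1}=x_1^2-x_2^2,\qquad
f_{1,i}=x_1^2-x_2^2-\frac{n_1}{n_1-1}\,g(x_1,\theta_1)\quad(i\ge2),\qquad
f_{2,i}=-f_1 .
\]
Every local cost is $5$-Lipschitz, smooth in the actions, and $1$-strongly convex in its own action. Also $f_1=x_1^2-x_2^2-g(x_1,\theta_1)$.

The action $\sigma_1^*(\theta)$ minimizes $x^2-g(x,\theta)$. This function has derivative $-\sqrt N\beta(\theta)$ at $0$, and its second derivative lies in $[3/2,5/2]$. Hence $\omega_Q\sigma_1^*(\theta)\ge\frac25\sqrt N|\beta(\theta)|$. On the concentric cube of half the side of $Q$, this is at least $1/(10\sqrt N)$. The restriction of $\sigma_1^*$ to $Q$ depends only on $\omega_Q$, and its two possible values are at squared $L^2(Q)$-distance at least $4\delta$, where $\delta=(2N)^{-d}/(100N)$.

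Consequently, a fixed strategy has squared error at least $\delta$ on $Q$ with probability at least $1/2$, independently over the cubes. By Hoeffding's inequality, its total squared error is below $N^d\delta/4$ with probability at most $e^{-N^d/8}$.

Fix the algorithm's randomness. The cost of agent $1$ does not depend on the signs, so its strategy is one of at most $2^I$ functions, indexed by the messages it receives. Since $2^Ie^{-N^d/8}\le1/2$, its squared error averaged over the signs is at least $N^d\delta/8=2^{-d}/(800N)$. Average over the algorithm's randomness and fix the worst signs. This gives the bound $c_dI^{-1/d}$.
\end{proof}

\section{Conclusion}\label{sec:con}

Under Assumption \ref{ass}, with fixed action dimensions and network sizes, one-bit messages suffice for an expected squared error $O(T^{-1/d})$ from the exact BNE, and this order is optimal in the worst case. For the scalar types of \cite{ZCH}, the optimal rate is $\Theta(1/T)$. We have not determined whether a deterministic algorithm attains it, or whether the constant can be made polynomial in the action dimensions. The results concern communication, and we make no claim about numerical performance.

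\appendix

\section{Proofs of Lemmas \ref{lem:gibbs}, \ref{lem:exist} and \ref{lem:noise}}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:gibbs}]
(a) Let $u_s=u+s(\ell-u)$ and $g(s)=\psi_N(u_s)$. Then $g'(0)=\nu(\ell-u)$. For $s\in[0,1]$, the variance bound gives $g''(s)=-N\operatorname{Var}_{\Gb(Nu_s)}(\ell-u)\ge-\lambda^2/\mu$. Apply Taylor's formula and substitute $\nu(u)=\psi_N(u)+H(\nu)/N$.

(b) Place a minimizer of $\phi$ at the origin. Then $2\phi(ax/2)\le a\phi(x)$, and a change of variables gives $\int_\X e^{-a\phi}\le(2/a)^m\int_\X e^{-2\phi}$. Apply Gibbs' inequality to $a\phi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
A continuous convex--concave function on a product of nonempty bounded closed convex subsets of Hilbert spaces has a saddle point \cite[Chapter VI, Proposition 2.1]{ET}. This applies to $J_1$ on $\Sigma_1\times\Sigma_2$, and strong convexity--concavity makes the saddle point unique. Against a fixed strategy, the conditional expected cost is jointly continuous in action and type, and strongly convex in the action. Its minimizer is therefore unique and continuous in the type. So a strategy minimizes $J_l$ exactly when it agrees almost everywhere with this minimizer. Hence the saddle points are the BNE.
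\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
We use standard chaining. Let $v^2=\sum_sc_s^2$, which we may assume positive, and let $\alpha=m_l+3$. Azuma's inequality gives $\|M(x)-M(y)\|_{L^\alpha}\le Cv\|x-y\|$. Let $Z(r)$ be the maximum of $|M(x)-M(x^*)|$ over the points of $\X_l$ within distance $r$ of $x^*$. This set has $2^{-i}r$-nets of size at most $C2^{im_l}$, starting with $\{x^*\}$ for $i=0$. Linking each net point to a nearest point of the preceding net gives
\[
\|Z(r)\|_{L^\alpha}\le C\sum_{i\ge1}2^{im_l/\alpha}\,v\,2^{-i}r\le Cvr .
\]
Put $\lambda=\mu_0/16$, $r_j=2^jv$, and $\xi=\max_x\{|M(x)-M(x^*)|-\lambda\|x-x^*\|^2\}\ge0$. Then
\[
\xi\le Z(r_0)+\sum_{j\ge1}\big(Z(r_j)-\lambda r_{j-1}^2\big)_+ .
\]
Since $(z-a)_+\le z^\alpha/a^{\alpha-1}$, we obtain $\E\xi\le Cv^2\sum_{j\ge0}2^{-j(\alpha-2)}\le Cv^2$. Finally, if $x_0$ minimizes $\phi$, then $\phi(x)\ge\frac{\mu_0}2\|x-x_0\|^2$. So $\lambda\|x-x^*\|^2\le\frac14(\phi(x)+\phi(x^*))$, which proves \eqref{eq:noise}.
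\end{proof}

\section{Proof of Lemma \ref{lem:sample}}\label{app:sample}

In this appendix, constants depend only on $m$. Let $r=1/(m+1)$. For a simplex $S$ with centroid $c$ and barycentric coordinates $\beta_0,\dots,\beta_m$, define the norm $\|w\|_S=\max_j|\beta_j(c+w)-r|$. Then
\[
\{x:\|x-c\|_S\le r\}\subseteq S\subseteq\{x:\|x-c\|_S\le1\}.
\]
Fix, in barycentric coordinates, a finite $r/4$-net $Z(S)$ of the sphere $\{x:\|x-c\|_S=3\}$, consisting of points of that sphere. Every $z\in Z(S)$ has a coordinate with $|\beta_j(z)|\ge2$. Replacing vertex $j$ by $z$ then at least doubles the volume.

\medskip
\noindent\emph{State and initialization.} Subtract from $V$ its value at the centroid of $S_0$; the function remains shared. The routine keeps a public simplex $S\subseteq\X$ and public numbers $\tau$ and $h>0$. With the concave function $D=\tau-V$ and $g=\max_\X D$, it maintains
\begin{equation}\label{eq:inv}
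D\ge0\text{ on }S,\qquad h\le D(c)\le2h,\qquad g\ge1 .
\end{equation}
To start, compare the values of $V$ at the vertices of $S_0$ at tolerances $\delta=1,2,4,\dots$, until all answers at one tolerance are yes. Set $S=S_0$ and $\tau=h=2\delta$. Since $|V|\le B$ on $S_0$, we have $\delta\le1+2B$. Thus \eqref{eq:inv} holds with $g\le2+5B$, after $O(\ln(2+B))$ comparisons.

For $x\in\X\setminus\{c\}$, the point $c-r(x-c)/\|x-c\|_S$ lies in $S$. Concavity along the line through $x$ and $c$ gives
\begin{equation}\label{eq:harnack}
D(x)\le(1+\|x-c\|_S/r)\,D(c).
\end{equation}

\noindent\emph{Growing.} For each $z\in Z(S)\cap\X$, compare $D(z)-ih/8$ at tolerance $h/8$, for all integers $4\le i\le16(1+3/r)$. Accept $z$ if some answer is yes. An accepted point has $D(z)\ge h/4$. By \eqref{eq:harnack}, every tested point with $D(z)\ge h/2$ is accepted.

If a point is accepted, exchange it for a vertex so that the volume at least doubles. The new centroid $c'$ has $D(c')\ge rh/4$ by concavity, and $D(c')\le Ch$ by \eqref{eq:harnack}. So $O(1)$ comparisons find a new $h$ satisfying \eqref{eq:inv}. Repeat the growing step.

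If no point is accepted, we claim that
\begin{equation}\label{eq:round}
D(x)<0\quad\text{for all }x\in\X\text{ with }\|x-c\|_S\ge12 .
\end{equation}
Otherwise, by concavity, some $x\in\X$ has $\|x-c\|_S=12$ and $D(x)\ge0$. There is a net point $z=c+(x-c)/4+w/4$ with $\|w\|_S\le r$. Then $z=\frac12c+\frac14x+\frac14(c+w)$ lies in $\X$ and has $D(z)\ge h/2$. It would have been accepted, a contradiction. From \eqref{eq:harnack} and \eqref{eq:round} we get $g\le C_1h$, where $C_1=2(1+12/r)$.

\medskip
\noindent\emph{Shrinking.} Suppose no point is accepted. If $h\le2$, go to the sampling step. Otherwise replace $S$ by $c+\frac12(S-c)$ and $\tau$ by $\tau-h/2$. By concavity the new $D$ is nonnegative on the new simplex, and its value at $c$ lies in $[h/2,3h/2]$. In particular, $g$ remains at least $1$. Update $h$ by $O(1)$ comparisons and return to the growing step.

Each shrinking multiplies $g$ by at most $1-1/(2C_1)$, and growing leaves $g$ unchanged. So there are $O(\ln(2+B))$ shrinkings, each of which divides the volume by $2^m$. Since $S\subseteq\X$, the process stops. If $S$ is the final simplex, the number of exchanges is at most
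\begin{equation}\label{eq:moves}
\log_2(\vol S/\vol S_0)+C\ln(2+B).
\end{equation}

\noindent\emph{Sampling.} At this point $g\le2C_1$ and $D(c)\ge h\ge1/C_1$. With $a=1/(12C_1)$, put
\[
Y(x)=V(x)-V(c)-a\|x-c\|_S+2C_1+1 .
\]
Then $Y\ge0$ on $\X$. Indeed, for $\|x-c\|_S\le12$ we have $V(x)-V(c)\ge-g$. For $\|x-c\|_S>12$, convexity and \eqref{eq:round} give $V(x)-V(c)\ge D(c)\|x-c\|_S/12$. Also $Y\le C$ on $S$.

Let $\pi$ be the density on $\mathbb R^m$ proportional to $e^{-a\|x-c\|_S}$. By affine invariance, its normalizing constant is a fixed multiple of $\vol S$. Draw a public $x\sim\pi$, and reject it if $x\notin\X$. Otherwise draw a public standard exponential variable $W$, and accept if $Y(x)<W$. Repeat until a point is accepted. The accepted point has density proportional to $\pi e^{-Y}$ on $\X$, which is $\nu$. Each trial succeeds with probability at least $\int_S\pi e^{-Y}\ge1/C$.

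To decide whether $Y<W$, compare $Y-W$ at tolerances $2^{-i}W$, $i=0,1,\dots$, until the first no. If this happens at $i=0$, then $|Y-W|>W$, and $Y\ge0$ forces $Y>W$. If it happens at $i\ge1$, then $2^{-i}W<|Y-W|<2^{2-i}W$, and $O(1)$ further comparisons give the sign. For $i\ge2$ and fixed $x$, a yes at step $i$ requires $|Y-W|<2^{1-i}W$. This confines $\ln W$ to an interval of length $C2^{-i}$. Since $\ln W$ has a bounded density, a trial takes $O(1)$ comparisons in expectation. By Wald's identity, so does the whole sampling step.

\medskip
\noindent\emph{Output.} Return the accepted point and $S^+=c+\frac12(S-c)$. The bounds on $Y$ show that $\nu\le C\pi$ everywhere and $\nu\ge1/(C\vol S)$ on $S$. Therefore
\[
\ln\vol S-C\le-\ln\sup\nu\le H(\nu)\le-\nu(\ln\pi)\le\ln\vol S+C .
\]
This proves (b). Together with \eqref{eq:moves} and the counts above, it proves (c) for $K$ large enough. For $x\in S^+$, the ball $\{y:\|y-x\|_S\le r/2\}$ lies in $S$, is symmetric about $x$, and occupies a fixed fraction of $\vol S$. If $\varphi\ge0$ is convex, then $\varphi(x)$ is at most the average of $\varphi$ over this ball, which is at most $C\nu(\varphi)$. This proves (a). \qed

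\section{Proof of Lemma \ref{lem:sim}}\label{app:sim}

We first describe a hashed test of $\sum_is_i=0$ for vectors $s_i\in\mathbb Z^k$ of any length. Draw a public uniform $\omega\in[0,1)^k$. Agent $i$ rounds the fractional part of $\omega\cdot s_i$ down to a multiple $y_i$ of $1/(16n)$ and broadcasts it. By Subsection \ref{sec:graph}, this takes $O(n^2R\ln(2n))$ rounds in total. The test passes if $\sum_iy_i$ is within $1/16$ of an integer. A zero sum always passes. For a nonzero sum, $\omega\cdot\sum_is_i$ is uniform modulo $1$, and the test can pass only if it is within $1/8$ of an integer. This has probability $1/4$.

Extend the given procedure by dummy tests $0=0$ whenever it has ended, or a list of answers leaves its next instruction undefined. The agents keep a list of answers, initially empty, and repeat the following $4q$ times, allotting the time of two hashed tests to each iteration. They check all the answers ``zero'' in the list by one hashed test. If the check does not pass, they delete the last entry. If it passes, they run a hashed test for the next query and append its answer.

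Let $P$ be the length of the longest correct prefix of the list, minus the number of remaining entries. Each iteration changes $P$ by $\pm1$. If the list is correct, the check passes, and the new answer is correct with probability at least $3/4$. If it is incorrect, its first wrong entry is a false ``zero'', so an entry is deleted with probability at least $3/4$. In both cases $P$ increases with conditional probability at least $3/4$. By the Azuma--Hoeffding inequality, $P\ge q$ at the end with probability at least $1-e^{-q/8}$. The first $q$ entries are then correct. \qed

\section{Proof of Proposition \ref{prop:private}}\label{app:private}

Let $N=2^j$ and $q=AN^d\ge32N$. We first make the set of inputs finite. Each agent replaces its normalized cost by a function within uniform distance $\eta=2^{-C_2q}$, obtained by rounding arguments and values to public grids. The constant $C_2$ is chosen below. By Assumption \ref{ass}(iii), the number of possible rounded profiles in the subnetwork is at most $\exp(2^{Cq})$.

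Run the procedure with exact zero tests on the true costs and on the rounded costs, using the same randomness. Consider the first $q$ tests of the true run. They involve at most $q$ exponential variables $W$, and all of these exceed $2^{-q}$ except with probability $q2^{-q}\le1/(32N)$. In Appendix \ref{app:sample}, $h$ starts at $2$ or more and changes by a bounded factor per move. Hence, outside this exceptional event, all tolerances are at least $2^{-C_3q}$, with $C_3$ independent of $C_2$.

As long as the two runs agree, their private numbers $a_i$ differ by at most $CN\eta$. At such a tolerance, the fresh shift $\omega$ in \eqref{eq:dither} makes each $s_i$ differ with probability at most $CN\eta2^{C_3q}$. For $C_2$ large enough, a union bound shows that the runs agree through $q$ tests except with probability $1/(16N)$. Lemma \ref{lem:sim} applies to the rounded run as well. So the epoch with rounded costs fails with probability at most $3/16$, and still has $\E\varepsilon_j\le C/N$.

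We now apply Newman's argument \cite{New}. Call a realization of all the randomness of the epoch a seed. The outcome depends only on the seed and the rounded profile, and not on the graphs. For each rounded profile that arises from a game satisfying Assumption \ref{ass}, fix one such game. Exploitabilities in two games with the same rounded profile differ by at most $2\eta\le C/N$.

Draw $2^{C_4q}$ independent seeds, with $C_4$ a large integer. Apply Hoeffding's inequality and a union bound over the fixed games. With positive probability, in every fixed game the failure frequency and the average of $\varepsilon_j$ over these seeds exceed their expectations by at most $1/(16N)$. Fix such a list. It depends only on $j$ and the public data. At the start of the epoch, agent $1$ chooses a uniform index with private coins and broadcasts its $C_4q$ bits. The epoch then lasts at most $Cq$ rounds and satisfies \eqref{eq:epoch}. \qed

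\end{document}
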